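# Stable Learning without Decorrelation

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable learning seeks the covariates that generate an outcome and discards those that are merely correlated with it. Yu et al. (2023) state that the Lasso does this with failure probability $\exp(-\Omega(n^c))$, $c<1$, in a linear model with a bounded nonlinear term. Their theorem needs an irrepresentable condition, and it needs the nonlinear term to be uncorrelated with the unstable covariates.

For any sequence $a_n=o(n)$, we construct a masked Lasso that recovers the signed stable set with failure probability $o(e^{-a_n})$. It needs no irrepresentable condition, no smoothness and no moment of the noise. Unstable covariates may be correlated with the nonlinear term, provided that independence weights of finite entropy exist. These weights are never estimated. The result extends to $e^{a_n}$ covariates. The rate is optimal, and consistency becomes impossible if finite entropy, boundedness or independence of the noise is dropped. The proof rests on a sharp inequality that bounds the bias of binning by an estimable quantity.

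## 1 Introduction

A predictor can lose its accuracy when the covariate distribution changes between training and deployment. One cause is reliance on variables that are correlated with the outcome in the training data but play no part in generating it. Stable learning therefore separates the covariates into stable and unstable variables. Its usual tool is to reweight the sample until the covariates are independent (Kuang et al. 2020; Shen et al. 2020; Xu et al. 2022).

Such weights are hard to learn, and Yu et al. (2023) argue that a sparsity constraint makes partial decorrelation sufficient. Their main theorem adapts Zhao and Yu (2006) to a linear model with a bounded nonlinear term $g$ and noise of finite variance. Under the irrepresentable condition, it asserts sign recovery by the Lasso with failure probability $o(n^{-c/2}e^{-\kappa n^c})$, where $\kappa>0$ and $c<1$.

The proof uses that $g$ is uncorrelated with every covariate, including the unstable ones. This excludes the central difficulty of stable learning, in which an unstable variable acts as a proxy for $g$. Methods that target the best linear predictor then select the proxy. Existing nonparametric guarantees require smoothness, a known covariate law or accurately estimated weights (Appendix A.3). Without restrictions, even pointwise consistent testing of conditional independence is obstructed (Boeken et al. 2026; Sutherland 2026).

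In this paper we show that the stable variables can be selected with no decorrelation at all. Our contributions are as follows.

- We prove sign recovery with failure probability $o(e^{-a_n})$, for any prescribed $a_n=o(n)$, on a class that strictly contains that of Yu et al. The class allows proxies for $g$, arbitrary bounded measurable $g$ and arbitrary noise laws. We also treat exponentially many covariates.
- We prove a sharp calibration inequality, which provides a selection threshold when the approximation bias has no known rate.
- We show that the plain Lasso cannot achieve this, that the rate is optimal, and that none of our three assumptions can be dropped.

## 2 Problem Definition

*Notations.* We observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$. For $A\subseteq[p]$, the subvector $X_A$ has law $P_A$. We write $b=_s b'$ if $b$ and $b'$ have the same coordinatewise signs, with $\operatorname{sign}0=0$. Let $\operatorname{clip}_\tau(y)=\max\{-\tau,\min\{y,\tau\}\}$. The tower function and the iterated logarithm are
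$$T_0=1,\qquad T_{j+1}=e^{T_j},\qquad \log^*x=\min\{j\ge1:T_j\ge x\}.$$

Let $Y=f(X)+\epsilon$.

**Definition 2.1 (Stable set).** A set $A$ is *stable* if $f(X)$ is almost surely a function of $X_A$.

When $E[\epsilon\mid X]=0$, this is the condition $E[Y\mid X_A]=E[Y\mid X]$ of Xu et al. (2022). As in Yu et al., there is a unique minimal stable set $S\ne\emptyset$, so every stable set contains $S$. Put $V=[p]\setminus S$ and write
$$Y=X_S^\top\beta_S+g(X_S)+\epsilon,\qquad \operatorname{Cov}(X_S,g)=0,\qquad\beta_V=0. \tag{1}$$
The covariance condition is only a normalization: it makes $\beta_S$ the least squares coefficient of $f$ on $X_S$. Following Yu et al., all entries of $\beta_S$ are nonzero. We keep two assumptions that they use.

**(A1)** The covariates satisfy $|X_j|\le B$, and $g$ is bounded and measurable.

**(A2)** The noise $\epsilon$ is independent of $X$.

The law of $\epsilon$ is arbitrary and unknown. Its characteristic function is denoted by $\varphi$.

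**Problem 1 (Signed stable variable selection).** Construct $\hat\beta$ such that $P(\hat\beta=_s\beta)$ tends to one as fast as possible.

## 3 Method

### 3.1 Independence weights

**Definition 3.1 (Entropy of the independence weight).** For random vectors $X'$ and $X''$, the independence weight is $w=d(P_{X'}\otimes P_{X''})/dP_{X',X''}$. Its entropy is
$$L(X';X'')=E[w\log w]=\mathrm{KL}(P_{X'}\otimes P_{X''}\,\|\,P_{X',X''}).$$
We set $L=\infty$ if $w$ does not exist, and $L=0$ if one block is empty.

This is the lautum information of Palomar and Verdú (2008). Our last assumption is the following.

**(A3)** For some unknown $U\supseteq S$, we have $\operatorname{Cov}(X_U,g)=0$ and $L(X_U;X_{U^c})<\infty$.

The two extreme choices of $U$ are the main ones.

- With $U=[p]$, (A3) is the uncorrelatedness used by Yu et al., without their irrepresentable condition.
- With $U=S$, it asks only that $L(X_S;X_V)<\infty$. This holds for every density on a box that is bounded above and away from zero. It also holds for every strictly positive law on a finite product set.

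For example, let $X_1$ be uniform on $[-1,1]$ and $Y=X_1+X_1^2+\epsilon$. Let $X_2\in\{\pm1\}$ satisfy $E[X_2\mid X_1]=(3X_1^2-1)/4$. The covariates are exactly uncorrelated, yet $\operatorname{Cov}(X_2,g)=1/15$, so the best linear predictor uses $X_2$. Here $w\le2$, and (A3) holds with $U=S=\{1\}$.

### 3.2 Sparse selection with a self-calibrated threshold

**Motivation and general idea.** Our estimator is Algorithm 1 below. Its frontend computes a mask $\hat A\subseteq[p]$, and its backend runs a Lasso on $\hat A$. Its only inputs are the data, a sequence $1\le a_n=o(n)$ and an integer $s$ with $|S|\le s\le p$. In fixed dimension one can take $s=p$.

**Theorem 3.1.** *Under (1) and (A1)–(A3), Algorithm 1 satisfies*
$$P(\hat\beta=_s\beta)\ge1-o(e^{-a_n}).$$
*If (A3) holds with $U=S$, then also $P(\hat A=S)\ge1-o(e^{-a_n})$. This last bound remains true when entries of $\beta_S$ vanish.*

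With $a_n=n/\log n$, one estimator improves on the rate stated by Yu et al. for all $c<1$ at once. In high dimension, the weights need to exist only for a few unstable variables at a time.

**Theorem 3.2.** *Fix $s,B,H$, the function $f$ of $X_S$, and the laws of $X_S$ and $\epsilon$. Both conclusions of Theorem 3.1 hold uniformly over all $p$ with $s\le p\le e^{a_n}$ and all joint laws satisfying (1), (A1), (A2) and*
$$L(X_S;X_J)\le H\qquad\text{for every }J\subseteq V\text{ with }|J|\le s.$$

The idea is that changing a stable variable translates the conditional law of $Y$. Conditioning on an unstable variable only reweights the values of $f$. Reweighting cannot translate a compactly supported law, because it cannot extend the support. The frontend makes this distinction quantitative.

**Frontend implementation.** Put
$$r=(a_n/n)^{1/4},\qquad \ell=\Big\lfloor\frac{\log_2n}{4s}\Big\rfloor,\qquad K_A=(\lfloor2^\ell X_j\rfloor)_{j\in A}.$$
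Thus $K_A$ is the dyadic cell containing $X_A$. Let $\phi_A(t)=E[e^{itY}\mid K_A]$. We compare characteristic functions by
$$\|\phi\|^2=\int|\phi(t)|^2\frac{e^{-t^2/2}}{\sqrt{2\pi}}\,dt,\qquad d(\phi,\psi)=\inf_{h\in\mathbb R}\|\phi-e^{ith}\psi\|.$$
The pseudometric $d$ ignores translations. For $A\subseteq W$, define
$$\Psi(W)=E\|\phi_W\|^2,\qquad \Delta(A,W)=E\|\phi_W-\phi_A\|,\qquad D(W)=E\,d(\phi_W,\phi_W^\circ),$$
where $\phi_W^\circ$ is an independent copy of $\phi_W$. A hat denotes the same quantity under the empirical distribution.

The statistic $\Delta$ measures what is lost by keeping only $A$. It can be positive for a stable $A$, since unstable variables carry information about $f$ within a cell. This bias vanishes as the cells shrink, but without smoothness we have no rate for it. The statistic $D$ measures how far the cellwise laws are from being translates of one another. The next theorem shows that $D$ controls the bias.

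**Theorem 3.3 (Calibration inequality).** *Let $Y=f(X')+\epsilon$, where $|f|<R$, $\epsilon$ is independent of $(X',X'')$, and $L(X';X'')\le H$. Let $K'$ and $K''$ be any finite-valued functions of $X'$ and $X''$, respectively. Put*
$$\phi=E[e^{itY}\mid K',K''],\qquad\Delta=E\|\phi-E[\phi\mid K']\|,\qquad D=E\,d(\phi,\phi^\circ).$$
*There is a constant $C$, depending only on $R$, $H$ and the noise law, such that*
$$\Delta\le\frac{C}{\log^*(1/u)}\qquad\text{for every }u>D. \tag{2}$$
*The order is sharp. For $R=2$, $H=3$ and any noise law, there is a sequence of examples with $D<u_N\to0$ and $\Delta\ge c/\log^*(1/u_N)$, where $c>0$.*

The algorithm absorbs the unknown constant $C$ by taking a square root in its threshold.

**Backend implementation.** The frontend returns a set between $S$ and $U$. On such a set the least squares coefficient of $f$ is $\beta$, so a thresholded Lasso can finish the selection. We clip the responses and let the penalty reflect the observed tail mass. This avoids moment conditions.

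> **Algorithm 1: Self-calibrated masked Lasso**
>
> 1. Choose $\hat W$ maximizing $\hat\Psi(W)$ over $|W|=s$.
> 2. Set $\hat u=\hat D(\hat W)+7r$ and $\hat\gamma=(\log^*(1/\hat u))^{-1/2}$.
> 3. Let $\hat A$ be the intersection of all $A\subseteq\hat W$ with $\hat\Delta(A,\hat W)\le\hat\gamma$.
> 4. Set $\tau=r^{-1/2}$, $\hat q=n^{-1}\#\{i:|Y_i|>\tau/2\}$ and $\lambda=(\hat q+\sqrt r)^{1/2}$.
> 5. Over $b_0\in\mathbb R$ and $b$ supported on $\hat A$, find a minimizer $(\hat b_0,\hat b)$ of
> $$\frac1{2n}\sum_{i=1}^n\big(\operatorname{clip}_\tau(Y_i)-b_0-X_i^\top b\big)^2+\lambda\|b\|_1 .$$
> 6. Return $\hat\beta_j=\hat b_j\mathbf 1\{|\hat b_j|>\sqrt\lambda\}$.

## 4 Comparisons and Lower Bounds

### 4.1 Baseline

The baseline is the plain Lasso $\hat b$, which minimizes $\sum_i(Y_i-X_i^\top b)^2+\lambda_n\|b\|_1$ with $\lambda_n=o(n)$.

**Proposition 4.1.** *Assume (1), (A1) and (A2), with centered covariates and centered noise of finite variance.*

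1. *If $\operatorname{Cov}(X_V,g)\ne0$, then $P(\hat b=_s\beta)\to0$.*
2. *There is a model with independent covariates and $g=0$ in which the Lasso fails with probability at least $n^{-3}/4$ for all large $n$.*

Part 2 shows that the exponential rate stated by Yu et al. does not hold for the plain Lasso under finite variance alone. Their proof applies a Gaussian tail bound to variables that are only asymptotically Gaussian. A change of estimator is thus needed even in their setting.

### 4.2 Optimality of the rate

An estimator is *consistent on a class* if $P(\hat\beta=_s\beta)\to1$ for each law in the class. Standard information inequalities show that $a_n=o(n)$ cannot be relaxed in either of its roles.

**Proposition 4.2.** *Consider linear models with independent fair signs as covariates and standard Gaussian noise.*

1. *For $p=2$, every estimator consistent on this class has failure probability $e^{-o(n)}$ at $Y=X_1+\epsilon$.*
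2. *If $\log p\ge cn$ with $c>0$, every estimator fails with probability at least $1/2-o(1)$ at one of the models $Y=\sqrt c\,X_j+\epsilon$.*

### 4.3 Necessity of the assumptions

**Theorem 4.1.** *Let $p=2$. No estimator is consistent on the class obtained from (1) and (A1)–(A3) by any one of the following changes.*

- *(a) In (A3), the weight is required to exist, but its entropy may be infinite.*
- *(b) In place of (A2), the noise is sub-Gaussian with $E[\epsilon\mid X]=0$.*
- *(c) In (A1), boundedness of $g$ is replaced by $Ee^{t|g|}<\infty$ for all $t>0$.*

All laws in the proof have strictly positive covariate densities, and in (b) and (c) their weights are bounded. Strict positivity therefore identifies $S$ but does not make it consistently estimable.

## 5 Conclusion

When the regression function is bounded and the noise is independent, the existence of independence weights with finite entropy suffices to select the stable variables at the optimal rate. Neither smoothness nor an estimate of the weights is needed.

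Like the theorem of Yu et al., our guarantees are asymptotic, and the sample size at which they take effect depends on the distribution. That size can be enormous, since the threshold decreases extremely slowly. Algorithm 1 establishes what is possible, and we make no claim about its practical performance.

## A Appendix

### A.1 Proofs

We begin with two lemmas. The first is standard.

**Lemma A.1.** *If $\mathrm{KL}(Q\|P)\le H$ and $Q(\mathcal E)>0$, then $P(\mathcal E)\ge\exp(-(H+1)/Q(\mathcal E))$.*

*Proof.* Data processing applied to $\mathbf 1_{\mathcal E}$ gives $H\ge Q(\mathcal E)\log(1/P(\mathcal E))-\log2$. ∎

The second lemma removes the unknown noise.

**Lemma A.2.** *Fix $R\ge1$ and the noise law. The following holds for all sufficiently small $\delta>0$. Let $Z_0,Z_1$ take values in $[-R,R]$, let $h\in\mathbb R$, and put $\chi(t)=Ee^{it(Z_1-h)}-Ee^{itZ_0}$. If $\|\varphi\chi\|\le\exp(-\delta^{-5})$, then*
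$$|E\psi(Z_1-h)-E\psi(Z_0)|\le\delta$$
*for every $(1/\delta)$-Lipschitz function $\psi:\mathbb R\to[0,1]$.*

*Proof.* Constants depend only on $R$ and $\varphi$. Put $v=\exp(-\delta^{-5})$. Choose $0<t_0\le1/(8R)$ such that $|\varphi|\ge1/2$ on $I=[-t_0,t_0]$. Then $\int_I|\chi|^2\le Cv^2$.

We first bound $h$. On $I$ we have $|\chi(t)-(e^{-ith}-1)|\le2Rt_0\le1/4$. If $|h|\ge2/t_0$, the average of $e^{-ith}-1$ over $I$ is $\sin(ht_0)/(ht_0)-1\le-1/2$. The average of $|\chi|$ is then at least $1/4$, which is impossible for small $v$. So $Z_1-h$ and $Z_0$ lie in $[-R_1,R_1]$, where $R_1=R+2/t_0$.

It follows that $\chi$ is $2R_1$-Lipschitz. If $|\chi|=a$ at a point of $I$, then $|\chi|\ge a/2$ on a subinterval of $I$ of length $a/(4R_1)$. Hence $\sup_I|\chi|\le Cv^{2/3}$.

Let $N=\lceil\delta^{-9/2}\rceil$ and $\omega=t_0/N$. For small $\delta$ we have $\omega R_1\le1$, and
$$y(x)=\frac12+\frac{\sin\omega x}{2\sin\omega R_1}$$
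maps $[-R_1,R_1]$ onto $[0,1]$ with $y'\ge1/(4R_1)$. So $\psi\circ y^{-1}$ is $(4R_1/\delta)$-Lipschitz. Consider its Bernstein approximation
$$\psi_N(x)=\sum_{k=0}^N\psi(y^{-1}(k/N))\binom Nk y(x)^k(1-y(x))^{N-k}.$$
A binomial proportion has standard deviation at most $1/(2\sqrt N)$. Therefore $|\psi_N-\psi|\le2R_1\delta^{5/4}$ on $[-R_1,R_1]$.

The function $\psi_N$ is a trigonometric polynomial with frequencies in $I$. For each of $y$ and $1-y$, the absolute values of the Fourier coefficients sum to $\frac12+\frac1{2\sin\omega R_1}$. For $\psi_N$ they thus sum to at most $(1+1/\sin\omega R_1)^N\le(1+N)^N$. Consequently
$$|E\psi(Z_1-h)-E\psi(Z_0)|\le4R_1\delta^{5/4}+C(1+N)^Nv^{2/3}.$$
Since $N\log(1+N)=o(\delta^{-5})$, this is at most $\delta$ for small $\delta$. ∎

**Proof of Theorem 3.3.** We may take $R$ to be an integer. Let $J=\log^*(1/u)$. As $\Delta\le2$, we may assume that $J$ exceeds any given constant depending on $R,H,\varphi$. Define $\delta$ and $m$ by
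$$\sqrt u=\exp(-\delta^{-5}),\qquad m=\Big\lfloor\frac{J-3}{4R+1}\Big\rfloor.$$
From $1/u>T_{J-1}$ we get $1/\delta>(T_{J-2}/2)^{1/5}\ge T_{J-3}$. Thus
$$\sqrt u\le\delta\le1/T_{(4R+1)m}\le1/m. \tag{3}$$

*Step 1: aligning the cells.* Write $Z=f(X')$ and $K=(K',K'')$, and let $\phi_k$ be the value of $\phi$ on cell $k$. Since $D<u$, there are a cell $k_0$ of positive probability and real numbers $h(k)$ such that
$$E\|\phi_K-e^{ith(K)}\phi_{k_0}\|<u. \tag{4}$$
Set $h=0$ on null cells. Call a cell $k$ of positive probability *good* if $\|\phi_k-e^{ith(k)}\phi_{k_0}\|\le\sqrt u$. By Markov's inequality, $K$ is good with probability at least $1-\delta$.

Put $\xi=Z-h(K)$ and $G(x)=P(Z>x\mid K=k_0)$. Apply Lemma A.2 to the function that rises linearly from $0$ at $x-\delta$ to $1$ at $x$. For every good $k$ and every $x$, we obtain
$$P(\xi>x-\delta\mid K=k)\ge G(x)-\delta,\qquad P(\xi>x\mid K=k)\le G(x-\delta)+\delta. \tag{5}$$

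*Step 2: resampling the second block.* Let $\tilde X''$ be a copy of $X''$ independent of everything else, with cell $\tilde K''$. Put
$$\tilde K=(K',\tilde K''),\qquad\Gamma=h(K)-h(\tilde K).$$
Given $K$, the variables $\xi$ and $\Gamma$ are independent.

Because $Z$ depends only on $X'$, the variable $\xi+\Gamma=Z-h(\tilde K)$ is the same function of $(X',\tilde X'')$ as $\xi$ is of $(X',X'')$. Whenever $P(\xi+\Gamma>y)>0$, Lemma A.1 therefore gives
$$P(\xi>y)\ge\exp\Big(-\frac{H+1}{P(\xi+\Gamma>y)}\Big). \tag{6}$$

*Step 3: the shift $\Gamma$ is small.* Suppose that $P(\Gamma>3/m)\ge2/m$. Then $P(K\text{ good},\ \Gamma>3/m)\ge1/m$ by (3). Take any $x$ with $G(x)>\delta$, and put $y=x+3/m-\delta$. Conditional independence, (3) and (5) give
$$P(\xi+\Gamma>y)\ge\frac{G(x)-\delta}{m},\qquad P(\xi>y)\le G(x+1/m)+2\delta.$$
With (6), this yields
$$G(x+1/m)\ge\exp\Big(-\frac{(H+1)m}{G(x)-\delta}\Big)-2\delta. \tag{7}$$

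Suppose that $G(x)\ge1/T_j$, where $m\le j\le(4R+1)m-2$. Then $\delta\le1/T_{j+2}\le1/(2T_j)$ and $m\le T_j$, so (7) implies
$$G(x+1/m)\ge e^{-2(H+1)T_j^2}-\frac2{T_{j+2}}\ge\frac1{T_{j+2}}.$$
The last inequality holds for $m$ large in terms of $H$, because $T_{j+2}=\exp(e^{T_j})$.

Start from $G(-R)=1\ge1/T_m$ and apply this step $2Rm$ times. We get $G(R)>0$, which contradicts $Z<R$. Hence $P(\Gamma>3/m)<2/m$.

Lemma A.2 is invariant under reflection, so the same argument applies to $(-Z,-h)$. Thus $P(|\Gamma|>3/m)\le4/m$, and $E\min\{|\Gamma|,2\}\le11/m$.

*Step 4: conclusion.* Let $\tilde\phi=e^{ith(\tilde K)}\phi_{k_0}$. Since $\|e^{ita}-e^{itb}\|\le\min\{|a-b|,2\}$, inequality (4) gives $E\|\phi-\tilde\phi\|\le u+11/m$.

Now $\tilde\phi$ is a function of $\tilde K$, and $E[\phi\mid\tilde K]=E[\phi\mid K']$. By Jensen's inequality, $E\|E[\phi\mid K']-\tilde\phi\|$ obeys the same bound. So $\Delta\le2u+22/m\le C/J$, which is (2).

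*Step 5: sharpness.* Let $\zeta$ be integer-valued with $q_k=P(\zeta=k)\propto T_{|k|}^{-2}$. Let $X''\in\{0,1\}$ be an independent fair bit. Take
$$X'=\operatorname{clip}_1((\zeta+X'')/N),\qquad f(X')=X',\qquad K'\text{ constant},\qquad K''=X''.$$
By data processing,
$$L(X';X'')\le\sum_{k\in\mathbb Z}\frac{q_k+q_{k-1}}4\log\frac{(q_k+q_{k-1})^2}{4q_kq_{k-1}}\le\sum_{j\ge0}q_j\log\frac{q_j}{q_{j+1}}\le\sum_{j\ge0}\frac2{T_j}<3.$$

The clipping acts with probability $O(T_N^{-2})$. So the two values of $\phi$ are within $O(T_N^{-2})$ of $\chi_N=\varphi(t)Ee^{it\zeta/N}$ and $e^{it/N}\chi_N$. Hence $D<u_N:=1/T_N$ for large $N$, and $\log^*(1/u_N)=N$. Dominated convergence gives $N\Delta\to\frac12\|t\varphi(t)\|>0$. ∎

We next control the sampling error. We use the inequality of McDiarmid (1989). If changing one of $n$ independent arguments changes a function by at most $c$, then the function exceeds its mean by $x$ with probability at most $\exp(-2x^2/(nc^2))$.

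**Lemma A.3.** *Let $|W|=s$, and let $n$ be large in terms of $B$ and $s$. With probability at least $1-e^{-nr^2/32}$,*
$$|\hat\Psi(W)-\Psi(W)|\le3r,\qquad\max_{A\subseteq W}|\hat\Delta(A,W)-\Delta(A,W)|\le4r,\qquad|\hat D(W)-D(W)|\le6r.$$

*Proof.* There are at most $M=(2B+2)^sn^{1/4}$ cells. Put $\pi_k=P(K_W=k)$, $\mu_k=E[e^{itY}\mathbf 1\{K_W=k\}]$ and
$$\Xi=\sum_k\big(|\hat\pi_k-\pi_k|+\|\hat\mu_k-\mu_k\|\big).$$
Since $r\ge n^{-1/4}$, we have $E\Xi\le2\sum_k\sqrt{\pi_k/n}\le2\sqrt{M/n}\le r/2$. Changing one observation changes $\Xi$ by at most $4/n$. So $P(\Xi>r)\le e^{-nr^2/32}$.

Suppose that $\Xi\le r$. With $\phi_k=\mu_k/\pi_k$, the identity
$$\hat\pi_k(\hat\phi_k-\phi_k)=(\hat\mu_k-\mu_k)-(\hat\pi_k-\pi_k)\phi_k$$
gives $\sum_k\hat\pi_k\|\hat\phi_k-\phi_k\|\le r$. Merging cells cannot increase $\Xi$, so the same bound holds for the cells of any $A\subseteq W$.

In each statistic, replacing the empirical characteristic functions by the true ones costs at most $2r$. Replacing the empirical cell probabilities then costs at most $r$, $2r$ and $4r$, respectively. ∎

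**Proof of Theorems 3.1 and 3.2.** For Theorem 3.1, put $H=L(X_U;X_{U^c})$. For Theorem 3.2, put $U=S$. In the latter case, all constants and limits below depend only on $(a_n)$ and the objects fixed in the statement. Choose $R$ with $|f|<R$. By data processing or by hypothesis,
$$L(X_{U\cap W};X_{W\setminus U})\le H\qquad\text{whenever }S\subseteq W,\ |W|=s. \tag{8}$$
Let $F=E[e^{itY}\mid X]=e^{itf(X)}\varphi$. Then $\phi_A=E[F\mid K_A]$, and orthogonality gives
$$\Psi(W)=\|\varphi\|^2-E\|F-\phi_W\|^2. \tag{9}$$

*Step 1: sets that contain $S$.* Put $\bar f=E[f\mid K_S]$ and $e_n^2=E(f-\bar f)^2$. The dyadic cells generate the Borel sets, so $e_n\to0$ by martingale convergence.

If $W\supseteq S$, then $\bar F=e^{it\bar f}\varphi$ is a function of $K_W$, and $\|F-\bar F\|\le|f-\bar f|$. Jensen's inequality gives $E\,d(\phi_W,\varphi)\le E\|\phi_W-\bar F\|\le e_n$. Together with the projection property of conditional expectation, this shows that
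$$E\|F-\phi_W\|^2\le e_n^2,\qquad D(W)\le2e_n. \tag{10}$$

*Step 2: sets that miss part of $S$.* We claim that for some $\eta>0$ and all $n$,
$$E\|F-\phi_A\|^2\ge E\|F-E[F\mid X_A]\|^2\ge\eta\qquad\text{if }A\not\supseteq S,\ |A|\le s. \tag{11}$$
The first inequality is the projection property.

Since $\varphi\ne0$ near zero, the map $z\mapsto e^{itz}\varphi$ is a continuous injection on $[-R,R]$, and so has a continuous inverse on its image. If $F$ is a function of $X_A$, then $A$ is therefore stable. Thus the middle term in (11) is positive. For fixed $p$ there are finitely many sets $A$, and the claim follows.

For Theorem 3.2, let $\eta_0=\min_{j\in S}E\|F-E[F\mid X_{S\setminus\{j\}}]\|^2>0$. Take $j\in S\setminus A$ and a version of $E[F\mid X_A]$ whose norm is everywhere at most one. Then $\zeta=\|F-E[F\mid X_A]\|^2\in[0,4]$ is a function of $(X_S,X_{A\setminus S})$.

Under $Q=P_S\otimes P_{A\setminus S}$, fixing $X_{A\setminus S}$ turns that version into a function of $X_{S\setminus\{j\}}$. Hence $E_Q\zeta\ge\eta_0$, and so $Q(\zeta\ge\eta_0/2)\ge\eta_0/8$. Lemma A.1 gives (11) with $\eta=\frac{\eta_0}2e^{-8(H+1)/\eta_0}$.

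*Step 3: the frontend.* We have $nr^2=\sqrt{na_n}$, so $nr^2/a_n\to\infty$. The conclusion of Lemma A.3 thus holds for all $W$ simultaneously, except with probability at most $p^se^{-nr^2/32}=o(e^{-a_n})$. We work on this event and take $n$ large.

Once $e_n^2+6r<\eta$, relations (9)–(11) force $\hat W\supseteq S$. Then
$$D(\hat W)<\hat u\le2e_n+13r.$$
So $J=\log^*(1/\hat u)$ is bounded below by a deterministic sequence tending to infinity, and $\hat\gamma=J^{-1/2}$.

Suppose that $A\subseteq\hat W$ does not contain $S$. Since $\|F-\phi_A\|\le2$, inequality (11) gives $E\|F-\phi_A\|\ge\eta/2$. By (10),
$$\hat\Delta(A,\hat W)\ge\eta/2-e_n-4r>\hat\gamma.$$
Every set accepted in line 3 of the algorithm therefore contains $S$.

On the other hand, $4r\le\hat u\le1/J$. By (8), Theorem 3.3 applies with the same constant to every $W\supseteq S$ of size $s$. It gives
$$\hat\Delta(U\cap\hat W,\hat W)\le C/J+4r\le(C+1)/J\le\hat\gamma.$$
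So $U\cap\hat W$ is accepted, and
$$S\subseteq\hat A\subseteq U. \tag{12}$$
We have not used that the entries of $\beta_S$ are nonzero. This proves the assertions about $\hat A$.

*Step 4: the clipping bias.* From now on, vectors are indexed by $U$. Let $\Sigma=\operatorname{Cov}(X_U)$. By (1) and the choice of $U$, $\operatorname{Cov}(X_U,f)=\Sigma\beta$.

Put $q=P(|Y|>\tau/2)$, which tends to zero, and $\nu(z)=E\operatorname{clip}_\tau(z+\epsilon)$. Then
$$\nu(z)-\nu(0)=\int_0^zP(|y+\epsilon|<\tau)\,dy.$$
If $|y|\le R$ and $\tau>4R$, the event $|y+\epsilon|\ge\tau$ implies $|Y|>\tau/2$. Hence $|\nu(z)-\nu(0)-z|\le Rq$ for $|z|\le R$. As $E[\operatorname{clip}_\tau(Y)\mid X]=\nu(f(X))$, we obtain
$$\|\operatorname{Cov}(X_U,\operatorname{clip}_\tau Y)-\Sigma\beta\|_\infty\le2BRq.$$

For $j,k\in U$, consider the variables $X_j$, $X_jX_k$, $\operatorname{clip}_\tau(Y)/\tau$, $X_j\operatorname{clip}_\tau(Y)/\tau$ and $\mathbf 1\{|Y|>\tau/2\}$. They are finitely many and uniformly bounded. So their empirical means are all within $r$ of their expectations, except with probability $Ce^{-cnr^2}=o(e^{-a_n})$.

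Let $\hat\Sigma$ be the empirical covariance of $X_U$, and let $\hat c$ be its empirical covariance with $\operatorname{clip}_\tau(Y)$. On the last event, $\lambda^2\le q+2\sqrt r\to0$, the entries of $\hat\Sigma-\Sigma$ are $O(r)$, and
$$\|\hat c-\hat\Sigma\beta\|_\infty\le C(q+\tau r)\le C'\lambda^2\le\lambda/2. \tag{13}$$

*Step 5: the backend.* By (12), $\beta$ is feasible in line 5. Put $v=\hat b-\beta$. Minimizing out the intercept, comparing objectives and using (13), we get
$$\tfrac12v^\top\hat\Sigma v\le\tfrac{3\lambda}2\|v_S\|_1-\tfrac\lambda2\|v_{U\setminus S}\|_1. \tag{14}$$
So $v$ lies in the cone $\|v_{U\setminus S}\|_1\le3\|v_S\|_1$.

Every vector in the kernel of $\Sigma$ vanishes on $S$. Otherwise some $X_j$ with $j\in S$ would be an affine function of $X_{U\setminus\{j\}}$, and $U\setminus\{j\}$ would be stable. The kernel thus meets the cone only at zero. By compactness, $v^\top\Sigma v\ge\kappa\|v\|_1^2$ on the cone for some $\kappa>0$.

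For large $n$, the same holds for $\hat\Sigma$ with $\kappa/2$. Then (14) gives $\|v\|_1\le6\lambda/\kappa<\sqrt\lambda$. Eventually also $2\sqrt\lambda<\min_{j\in S}|\beta_j|$. Thresholding at $\sqrt\lambda$ therefore gives $\hat\beta=_s\beta$. ∎

**Proof of Proposition 4.1.** The optimality conditions imply
$$\Big|\sum_iX_{ij}(Y_i-X_i^\top\hat b)\Big|\le\lambda_n/2\qquad\text{for all }j. \tag{15}$$

For part 1, $\operatorname{Cov}(X_S)$ is invertible by minimality of $S$. On the event $\hat b_V=0$, the conditions for $j\in S$ and the law of large numbers give $\hat b_S=\beta_S+o_P(1)$. The condition for $j\in V$ then reads $|\operatorname{Cov}(X_j,g)|\le o_P(1)$. So the event has probability tending to zero.

For part 2, take two independent fair signs and $Y=X_1+\epsilon$. Let $\epsilon$ be symmetric with $P(|\epsilon|>x)=x^{-3}$ for $x\ge1$. Put $\rho=n^{-1}\sum_iX_{i1}X_{i2}$. If $\hat b_2=0$, then (15) implies
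$$\Big|\sum_i(X_{i2}-\rho X_{i1})\epsilon_i\Big|\le\lambda_n.$$
Condition on any design with $|\rho|\le1/2$, which is the irrepresentable condition with margin $1/2$. The coefficient of $\epsilon_1$ has modulus at least $1/2$. By symmetry, the display fails with probability at least $\frac12P(|\epsilon|>2\lambda_n)\ge\frac12n^{-3}$ for large $n$. Finally, $P(|\rho|\le1/2)\to1$. ∎

**Proof of Proposition 4.2.** For part 1, let $Q_b$ be the law of the sample when $Y=X_1+bX_2+\epsilon$. Then $\mathrm{KL}(Q_b\|Q_0)=nb^2/2$. For $b\ne0$, consistency gives $Q_b(\hat\beta_2\ne0)\to1$. By Lemma A.1,
$$\limsup_n\ -n^{-1}\log Q_0(\hat\beta_2\ne0)\le b^2/2.$$
Now let $b\to0$.

For part 2, draw $j$ uniformly from $[p]$. Its mutual information with the sample is at most $nc/2$. By Fano's inequality, the average error probability is at least $1-(nc/2+\log2)/\log p\ge1/2-o(1)$. ∎

**Proof of Theorem 4.1.** Suppose that $\hat\beta$ is consistent. Throughout, $X_1$ is uniform on $[0,1]$, $X_2\in\{\pm1\}$, and $\epsilon_0$ is an independent standard Gaussian variable. A pair of functions $(f,\rho)$ with $0<\rho<1$ defines a *null law* by
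$$P(X_2=1\mid X_1)=\rho(X_1),\qquad Y=f(X_1)+\epsilon_0.$$
We construct null laws $P_k$, given by $(f_k,\rho_k)$, and increasing sample sizes $n_k$. Start with $f_0(x)=x$, $\rho_0=1/2$ and $n_0=1$.

Fix a small absolute constant $0<b\le1/76$. Each regression function below is within $19b$ of $X_1$ in $L^2$, and each covariate covariance is $\operatorname{diag}(1/12,1)+O(b)$. So the least squares coefficient of $X_1$ is $1+O(b)\ne0$, whether or not $X_2$ is included. Every function of $X_2$ is affine, so $\{2\}$ is never stable.

*Step 1: a law in which $X_2$ is stable.* Put $b_k=b2^{-k}/n_{k-1}$. Place an interval $I_k\subset[0,1]$ of length $b_k$ immediately after the earlier ones, starting at zero. On $I_k$ we have $\rho_{k-1}=1/2$. For a sign $\alpha$, let $Z=\alpha X_2\mathbf 1\{X_1\in I_k\}$. Define $\Theta$ as follows.

- In case (a), $\Theta=Z$.
- In case (b), $\Theta=\xi Z$, where $\xi$ is an independent sign with mean $1/2$.
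- In case (c), $\Theta=Z+\xi$, where $\xi$ is independent with density $e^{-|x|}/2$.

Let $Q_k$ have the covariate law of $P_{k-1}$ and the outcome
$$Y=f_{k-1}(X_1)+b_k\Theta+\epsilon_0.$$
Its regression function is bounded and depends on both covariates. Its noise is independent of $X$ in cases (a) and (c). In case (b) it is conditionally centered and sub-Gaussian.

Since $\operatorname{Cov}(X,Z)=(0,\alpha b_k)^\top$, the two choices of $\alpha$ give different values of $\beta_2$. Choose one with $\beta_2\ne0$. Then $Q_k$ belongs to the class, with $U=S=\{1,2\}$. By consistency, $Q_k(\hat\beta_2\ne0)\ge0.9$ at some sample size $n_k>n_{k-1}$.

*Step 2: a null law that imitates it.* Cut $[0,1]$ into finitely many intervals of length at most $1/(100n_k^2)$, each inside $I_k$ or disjoint from it. Draw a step function $\theta$ whose values on the pieces are independent. The value on a piece has the law of $\Theta$ given that $X_1$ lies in that piece. Put $f_k=f_{k-1}+b_k\theta$ and
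$$\rho_k(x)=\begin{cases}Q_k(X_2=1\mid X_1\in I_k,\ \Theta=\theta(x)),&x\in I_k,\\ \rho_{k-1}(x),&x\notin I_k.\end{cases}$$

With probability at least $0.99$, the $n_k$ values of $X_1$ fall in distinct pieces. Given such values, and after averaging over $\theta$, the sample has the same conditional law as under $Q_k$.

In case (a), $\rho_k$ takes the values $0$ and $1$ on $I_k$. We move them into $(0,1)$ by $1/(100n_k)$. This changes the law of the sample by at most $0.01$ in total variation. In every case, the average over $\theta$ of $P_k(\hat\beta_2\ne0)$ at size $n_k$ is at least $0.88$.

Since $Ee^{|\Theta|/2}<4$, Markov's inequality gives $\int_0^1e^{|\theta|/2}\le40$ with probability at least $0.9$. We can thus fix a realization $\theta_k$ such that
$$\int_0^1e^{|\theta_k|/2}\le40,\qquad P_k(\hat\beta_2\ne0)\ge3/4\ \text{ at size }n_k.$$
From $x^2\le8e^{|x|/2}$ we get $\|\theta_k\|_{L^2}<18$.

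*Step 3: the limit.* Let $P_\infty$ be the null law given by $f_\infty=f_0+\sum_kb_k\theta_k$ and $\rho_\infty=\lim_k\rho_k$. The series converges absolutely almost everywhere and in $L^2$. The value of $\rho$ changes at most once at each point, so $0<\rho_\infty<1$. For one observation,
$$\mathrm{TV}(P_\infty,P_k)\le\sum_{l>k}|I_l|+\|f_\infty-f_k\|_{L^1}\le19\sum_{l>k}b_l\le\frac1{4n_k}.$$
Hence $P_\infty(\hat\beta_2\ne0)\ge1/2$ at every size $n_k$, although $S=\{1\}$.

It remains to check that $P_\infty$ belongs to the class. Its weight exists because $0<\rho_\infty<1$. In cases (a) and (b), $|f_\infty|\le2$. In cases (b) and (c), the odds $\rho_\infty/(1-\rho_\infty)$ lie in $[e^{-2},e^2]$, so the weight is bounded.

In case (c), given $t>0$, choose $k$ with $\sigma=\sum_{l>k}b_l\le1/(2t)$. The function $f_k$ is bounded, and convexity gives
$$\int_0^1e^{t|f_\infty-f_k|}\le\sum_{l>k}\frac{b_l}\sigma\int_0^1e^{|\theta_l|/2}\le40.$$
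So $g$ has all exponential moments. In each case $P_\infty$ belongs to the class, which contradicts consistency. ∎

### A.2 Optimization and Analysis

For two empirical laws, the squared distance $\|\hat\phi-\hat\psi\|^2$ is a double sum of the kernel $e^{-(y-y')^2/2}$. Evaluating $d$ adds a one-dimensional minimization. The frontend examines $\binom ps+2^s$ sets, a number that is polynomial in $p$ for fixed $s$. The backend is one convex program.

### A.3 Related Work

**Sparse linear selection.** Sign consistency under irrepresentability was established by Zhao and Yu (2006) and Wainwright (2009), among others. Thresholding (Meinshausen and Yu 2009) and nonconvex penalties (Loh and Wainwright 2017) avoid that condition. Clipping is an established remedy for heavy tails (Fan, Wang, and Zhu 2021). Our backend combines thresholding and clipping, and its analysis is the usual cone argument. Under misspecification, such methods target the best linear predictor (Bühlmann and van de Geer 2015), whose support need not be $S$.

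**Stable learning.** Yu et al. (2023) is the source of our model and the closest earlier result. Xu et al. (2022) show that exact independence weights eliminate unstable variables. Their finite-sample analysis assumes sub-Gaussian noise and a weight estimate with small $L^2$ error. We use the weights only as a change of measure in the proof.

**Nonparametric selection.** Lafferty and Wasserman (2008), Bertin and Lecué (2008), and Comminges and Dalalyan (2012) assume a smooth regression function. The last of these identifies the boundary $\log p\asymp n$ at fixed sparsity. Theorem 3.2 reaches every $\log p=o(n)$ without smoothness and with an unknown dependent design. Azadkia and Chatterjee (2021) and Huang, Deb, and Sen (2022) assume regularity of conditional laws and guarantee a sufficient set, which may contain unstable variables. Model-X methods require the covariate law (Candès et al. 2018). Our statistics $\Psi$ and $\Delta$ are binned relatives of the kernel measure of Huang, Deb, and Sen.

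**Conditional independence testing.** Györfi and Walk (2012) compared a binned statistic with a deterministic threshold. Neykov, Balakrishnan, and Wasserman (2021) found an error in the proof of its universal consistency. Shah and Peters (2020) proved that uniformly valid tests have trivial power. Boeken et al. (2026) and Sutherland (2026) give pointwise impossibility results, and Boeken et al. restore testability under equicontinuity. Our proof of Theorem 4.1 borrows the Shah–Peters device of hiding a variable in the fine digits of another. It combines this with a diagonal argument in the tradition of Dembo and Peres (1994). Its role is to locate the obstruction relative to (A1)–(A3).

**Additive noise.** Mooij et al. (2009) assess a regression by the independence of its residuals, and our statistic $D$ has a similar purpose. Arguing from the end of a distribution is reminiscent of identification at infinity (D'Haultfœuille and Maurel 2013). To our knowledge, the calibration inequality and its use for exact selection without smoothness are new.
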